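# Recovering Context Trees over Growing Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bühlmann and Wyner proved that the context algorithm recovers a variable length Markov chain whose dimension grows with the sample size $n$. Their separation condition is $nb\varepsilon^2\gtrsim d\log n$. Here $d$ is the alphabet size, $b$ the smallest context probability, and $\varepsilon$ the $L_1$ separation of the transition laws.

We remove the factor $d$ by changing the pruning test. Assume a uniform recurrence condition, weaker than geometric $\phi$-mixing, and $nb/\log n\to\infty$. For complete trees it then suffices that $nb\varepsilon^2\ge C(\sqrt{\log n}+d^{-1}\log n)$. A finite sample version covers incomplete trees and needs no lower bound on transition probabilities.

We also prove a matching lower bound for $d\ge16$, $b\le1/(250d)$, and small separation and error tolerances. For a fixed recurrence constant $R\ge4$, this determines up to constant factors the sample size needed to recover both the tree and its transition probabilities. Finally, we give a chain for which our procedure needs $O(d^2\log d)$ observations, while the original algorithm fails with every cut-off when $d^2\log d\ll n\le cd^3$.

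*Key words and phrases.* Categorical time series, context algorithm, distribution testing, large alphabet, minimax bound, model selection.

*Short title:* Context Trees over Growing Alphabets

## 1 Introduction

A variable length Markov chain saves parameters by looking far into the past only where this helps prediction. The saving matters most when the alphabet is large, as for words in a text or a finely quantized time series. Each context still carries $d-1$ parameters, however. It is natural to ask whether these must be estimable before the tree can be found.

Bühlmann and Wyner (1997) studied a version of the context algorithm of Rissanen (1983) for models that change with $n$. Their Theorem 3.1 gives exact recovery of the tree and uniform consistency of the transition probabilities, and they explicitly allow $d\to\infty$. They assume uniform mixing, transition probabilities at least of order $1/n$, and

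$$nb\ge(\log n)^{3+\delta},\qquad nb\varepsilon^2\ge32K\log n,\qquad K>2d+3. \tag{1.1}$$

Later work has mainly kept the alphabet fixed. Ferrari and Wyner (2003) and Csiszár and Talata (2006) treat infinite memory. Garivier and Leonardi (2011) give finite sample error bounds, which call for a cut-off of order $d^2\log n$ on a statistic summed over the children of a node. The closest result is that of Belloni and Oliveira (2017), who recover growing trees under $\beta$-mixing without positivity assumptions. Their $L_1$ confidence radius for a context seen $N$ times has order $\{(d+\log n)/N\}^{1/2}$. This corresponds to the condition $nb\varepsilon^2\gtrsim d+\log n$, so the rarest context must still be seen at least of the order of $d$ times.

We show that far fewer visits suffice. Suppose that each terminal branching of the tree has at least $r$ children. Let $\alpha$ be the permitted error probability and $L=\log\{1/(\alpha rb)\}$. Under a recurrence condition with constant $R$, our algorithm recovers the tree as soon as

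$$nb\ \ge\ C\left\{\Big(\frac dr\Big)^{2/3}\frac{L^{1/3}}{\varepsilon^{4/3}}+\Big(\frac dr\Big)^{1/2}\frac{L^{1/2}}{\varepsilon^2}+\frac{L}{r\varepsilon^2}+R\log\frac1{\alpha b}\right\}. \tag{1.2}$$

It does not use $r$, $b$, $\varepsilon$ or $R$. Positive transition probabilities force $r=d$, and then the right side of (1.2) does not increase with $d$.

In the parameter range of section 4, and for fixed $R$, each term in (1.2) is necessary for an estimator that delivers both conclusions of the theorem of Bühlmann and Wyner. We also show that the gain cannot be obtained by tuning the cut-off of their algorithm.

The method draws on distribution testing. For independent data, the optimal high-confidence sample size for testing equality of several distributions is due to Diakonikolas et al. (2021). We do not claim that rate as new. We attain it with an explicit statistic, which combines sample splitting (Wasserman et al., 2020; Gerber et al., 2023) with a form of the flattening of Diakonikolas and Kane (2016). Reading a Markov path as independent lists of successors is classical (Billingsley, 1961). It was used for identity testing by Daskalakis et al. (2018) and Wolfer and Kontorovich (2020). What we add is the simultaneous treatment of all nodes of an unknown tree, and lower bounds realized by stationary context models.

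Section 2 introduces the models. Section 3 contains the algorithm and the recovery theorem, section 4 the lower bounds, and section 5 all proofs.

## 2 Context trees and their forks

Let $(X_t)_{t\in\mathbb Z}$ be stationary with values in an alphabet $\mathcal X$ of size $d\ge2$, and let $\mathcal F_t=\sigma(X_i;\,i\le t)$. Words are written in reverse time. Thus $w=w_1\dots w_\ell$ *occurs at $t$* if $X_t=w_1,\dots,X_{t-\ell+1}=w_\ell$, and $wu$ extends $w$ by one older letter $u$.

We write $P(w)$ for the probability that $w$ occurs at $0$, and consider only words with $P(w)>0$. The law of $X_1$ given that $w$ occurs at $0$ is $p_w$. The words $wu$ are the *children* of $w$. The symbols $c,C$ denote positive absolute constants which may change from line to line.

**Definition 2.1** A word $w$ is *sufficient* if $\mathbb P[X_1=\cdot\mid\mathcal F_0]=p_w$ almost surely on the event that $w$ occurs at $0$. Otherwise it is *internal*. The set of internal words is $I$. A *context* is a sufficient word with no sufficient proper ancestor, and $\tau$ is the set of contexts.

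These are the contexts of Definition 2.1 in Bühlmann and Wyner (1997); we do not lump siblings. Children of a sufficient word are sufficient and have the same transition law, so $I$ is closed under taking ancestors. If $I$ is finite, we speak of a *context model*. Its tree is *complete* if every internal word has $d$ children.

**Definition 2.2** A *fork* is an internal word $w$ all of whose children are contexts. Its number of children is $r_w\ge2$, and its *separation* is

$$\varepsilon_w=\sum_u\frac{P(wu)}{P(w)}\,\|p_{wu}-p_w\|_1 .$$

In a context model, $I$ consists of the forks and their ancestors. Since $p_w$ is the weighted mean of the $p_{wu}$, the triangle inequality gives, for every probability vector $q$,

$$\varepsilon_w\le2\sum_u\frac{P(wu)}{P(w)}\,\|p_{wu}-q\|_1 . \tag{2.1}$$

### 2.1 A family of models

We say that a word $v$ has *recurrence constant* $R\ge1$ if, almost surely,

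$$\Big|\sum_{t=1}^{\ell}\mathbb P[v\text{ occurs at }t\mid\mathcal F_0]-\ell P(v)\Big|\le R\qquad\text{for all }\ell\ge1. \tag{2.2}$$

If the process of contexts is $\phi$-mixing with summable coefficients, every context satisfies (2.2) with $R=1+\sum_j\phi(j)$. Condition (2.2) also allows periodic chains.

Let $\mathcal P(d,r,b,\varepsilon,R)$ be the class of context models on $d$ letters in which:

- every context has probability at least $b$ and recurrence constant $R$;
- every fork has $r_w\ge r$ and $\varepsilon_w\ge\varepsilon$.

For $0<\alpha\le1/2$, put

$$\psi(s,\varepsilon,\lambda)=\frac{(d^2s\lambda)^{1/3}}{\varepsilon^{4/3}}+\frac{(ds\lambda)^{1/2}+\lambda}{\varepsilon^2},$$

$$L_r=\log\frac1{\alpha rb},\qquad\Lambda=\log\frac1{\alpha b},\qquad\Psi(r,\varepsilon)=\psi(r,\varepsilon,L_r).$$

The ratio $\Psi(r,\varepsilon)/r$ is the sum of the first three terms in (1.2). It decreases in $r\le1/b$ and in $\varepsilon$.

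## 3 A held-out context algorithm and its consistency

### 3.1 The test

We first define the statistic for independent pairs $(U_i,Y_i)$, $i\le N$, with a common law. The *label* $U_i$ is uniform on $\{1,\dots,s\}$, where $s\ge2$, and $Y_i\in\mathcal X$. Given a cut-off $\lambda\ge1$, set

$$k=\lceil N/d\rceil,\quad\sigma=\sqrt{1+k/s},\quad\gamma=\min(1,k/s),\quad\theta=\min\big\{2^{-13},\sqrt{\lambda/(N\gamma)}\big\}.$$

For each letter $x$, list in order the labels $U_i$ with $Y_i=x$. Drop the last one if their number is odd. Cut the list into blocks of length $2k$ and at most one shorter block.

In a block of length $2j$, let $A_u$ count the label $u$ in the first half. Let $g_u$ be $(A_u-j/s)/(4\sigma)$ truncated to $[-1,1]$, and let $\bar g=s^{-1}\sum_ug_u$. Define

$$W=\sum_{\text{blocks}}\ \sum_{U\text{ in the second half}}\log\{1+\theta(g_U-\bar g)\}. \tag{3.1}$$

Thus $W$ is a log-likelihood ratio whose alternative is fitted on one half of each block and evaluated on the other half.

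**Proposition 3.1** *Let $\varepsilon=s^{-1}\sum_u\|\mathrm{Law}(Y_1\mid U_1=u)-\mathrm{Law}(Y_1)\|_1$.*

*(i) If $\varepsilon=0$, then $\mathbb P[W\ge\lambda]\le e^{-\lambda}$.*

*(ii) If $\varepsilon>0$ and $N\ge C\psi(s,\varepsilon,\lambda)$, then $\mathbb P[W<\lambda]\le e^{-\lambda}$.*

The rate in (ii) is that of Diakonikolas et al. (2021, Theorem 1.4).

### 3.2 The algorithm

The input consists of $X_1,\dots,X_n$, the alphabet size $d$ and the level $\alpha$. Put $h=\lfloor n/3\rfloor$.

**Step 1** For each word $v$ with $|v|\le h$, let $N'(v)$ count its occurrences at times $h,\dots,2h-1$. Let $N''(v)$ count those at times $2h,\dots,3h-1$. The *list* of $v$ consists of the letters following these last $N''(v)$ occurrences, in order.

**Step 2** Consider each $w$ with $|w|<h$ that has at least two children with $N'(wu)>0$. Attach to it the following weight vectors $m=(m_u)$, called *designs*:

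- the *full design*, $m_u=N'(wu)$;
- for each unordered pair $wu,wv$ of such children, the *pair design*, with $m_u=m_v=\min\{N'(wu),N'(wv)\}$ and all other entries zero.

The cut-off of a design is

$$\lambda(m)=\log\frac{8h^2}{\alpha\sum_{u\ne v}m_um_v}, \tag{3.2}$$

where the sum runs over ordered pairs.

**Step 3** Test each design as follows. Let $r$ be its number of nonzero entries, $\pi_u=m_u/\sum_vm_v$ and $N=\lfloor\sum_vm_v/64\rfloor$. Give $u$ exactly $\ell_u=\lceil r\pi_u\rceil$ labels, so that there are $s\in[r,2r]$ labels in all. For $i=1,\dots,N$, using independent randomization:

- Draw a label $U_i$ uniformly.
- If it belongs to $u$, put $V_i=u$ with probability $r\pi_u/\ell_u$. With the remaining probability, draw $V_i$ from $\pi$.
- Let $Y_i$ be the first entry in the list of $wV_i$ not yet used by this test.

Mark $w$ if $N\ge1$, no list runs out, and $W\ge\lambda(m)$.

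**Step 4** Let $\hat I$ consist of the marked words and their ancestors. Put
$$\hat\tau=\{wu;\ w\in\hat I,\ N'(wu)>0\}\setminus\hat I,$$
or let $\hat\tau$ consist of the empty word if $\hat I$ is empty. Estimate $p_v$ by the empirical law $\hat p_v$ of all letters following $v$ in the sample.

**Remark 3.1.** The cut-off (3.2) does not involve $d$ or the depth of $w$. It rests on the fact that the pasts of two time points first differ at no more than one node.

**Remark 3.2.** Step 3 makes the labels uniform while losing at most half of the separation. The device is related to the reduction of Goldreich (2016). The randomization is inessential. If $\hat\tau$ errs with probability at most $\alpha$, then its most probable value given the data errs with probability at most $2\alpha$.

### 3.3 Consistency

Over-estimation is controlled without further assumptions.

**Theorem 3.1** *For every stationary process on $\mathcal X$ and every $n\ge3$, $\ \mathbb P[\hat I\subseteq I]\ge1-\alpha/4$.*

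For exact recovery we make the following assumptions, where $C_*$ is a sufficiently large absolute constant.

**(C1)** Every context has recurrence constant $R$.

**(C2)** Every context has probability at least $b$, and $nb\ge C_*R\Lambda$.

**(C3)** Every fork $w$ satisfies at least one of the following:

(a) $nP(w)\ge C_*\Psi(r_w,\varepsilon_w)$;

(b) it has two children with $n\min\{P(wu),P(wv)\}\ge C_*\Psi(2,\|p_{wu}-p_{wv}\|_1)$.

Since $P(w)\ge r_wb$, assumption (C3) holds throughout $\mathcal P(d,r,b,\varepsilon,R)$ when $nb\ge C_*\Psi(r,\varepsilon)/r$. The next theorem is our main result.

**Theorem 3.2** *Consider a context model satisfying (C1)–(C3). With probability at least $1-\alpha$, both of the following hold:*

*(i) $\hat\tau=\tau$;*

*(ii) $\max_{v\in\tau}\max_{x\in\mathcal X}|\hat p_v(x)-p_v(x)|\le C\{\Lambda/(nb)\}^{1/2}$.*

**Corollary 3.1** *Let $P_n\in\mathcal P(d_n,2,b_n,\varepsilon_n,R_n)$ with $nb_n/(R_n\log n)\to\infty$, and take $\alpha=1/n$. Suppose that for all large $n$, either the tree is complete and*

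$$nb_n\varepsilon_n^2\ge C\Big(\sqrt{\log n}+\frac{\log n}{d_n}\Big), \tag{3.3}$$

*or $nb_n\ge C\psi(2,\varepsilon_n,\log n)$. Then $\mathbb P[\hat\tau=\tau_n]\to1$, and the maximal error of the estimated transition probabilities tends to zero in probability.*

**Remark 3.3.** We compare this with assumptions (A1)–(A3) of Bühlmann and Wyner (1997).

- We read (A1) as it is used in their proofs, namely as uniform geometric $\phi$-mixing of the context process. It makes $R_n$ bounded.
- (A2) is (1.1), with every context separated from its parent. We require separation only at forks, and only on average.
- (A3) makes the tree complete.

Their assumptions therefore imply those of Corollary 3.1 once $d_n$ exceeds an absolute constant. For $d_n\ge\sqrt{\log n}$, the required value of $nb_n\varepsilon_n^2$ drops by a factor of order $d_n\sqrt{\log n}$. For bounded $d_n$, (3.3) agrees with their separation condition up to a constant. Our constants are large and have not been optimized.

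**Remark 3.4.** Condition (C3)(b) uses pairwise separation, as Belloni and Oliveira (2017) do. We always have $\Psi(2,\varepsilon)\le C(d+L_2)/\varepsilon^2$, and $\Psi(2,\varepsilon)$ is of smaller order when $L_2=o(d)$. Their $\beta$-mixing framework, on the other hand, is not contained in ours.

## 4 Lower bounds

### 4.1 Arbitrary estimators

**Theorem 4.1** *Let $d\ge16$, $2\le r\le d$, $b\le1/(250d)$, $R\ge4$, $\alpha\le1/100$ and $\varepsilon,\delta\le1/600$. Write $\mathcal P=\mathcal P(d,r,b,\varepsilon,R)$, and consider possibly randomized estimators based on $n$ observations.*

*(i) If an estimator finds $\tau$ with probability at least $1-\alpha$ for every model in $\mathcal P$, then $nb+\Lambda\ge c\,\Psi(r,\varepsilon)/r$.*

*(ii) If an estimator finds all $p_v(x)$, $v\in\tau$, $x\in\mathcal X$, within $\delta$ with probability at least $1-\alpha$ for every model in $\mathcal P$, then $nb\ge c\Lambda/\delta^2$.*

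Let $n^*$ be the smallest sample size at which some estimator achieves both goals with probability at least $1-\alpha$ throughout $\mathcal P$. Theorems 3.2 and 4.1 give the following.

**Corollary 4.1** *In the range of Theorem 4.1,*

$$c\Big\{\frac{\Psi(r,\varepsilon)}r+\frac\Lambda{\delta^2}\Big\}\ \le\ n^*b\ \le\ C\Big\{\frac{\Psi(r,\varepsilon)}r+\frac\Lambda{\delta^2}+R\Lambda\Big\}.$$

**Remark 4.1.** The bounds match up to absolute constants when $R\le\delta^{-2}$. For recovery of the tree alone, they match when $\Psi(r,\varepsilon)/r\ge CR\Lambda$. Optimality refers to the class $\mathcal P$. We do not claim it for the smaller class in which every context is separated from its parent.

### 4.2 The original context algorithm

Let $N(v)$ count the occurrences of $v$ in the sample that are followed by a letter, and let $D$ denote Kullback–Leibler divergence. The algorithm of Bühlmann and Wyner starts from all words seen at least twice. It repeatedly removes a terminal node $wu$ if
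$$\Delta_{wu}=N(wu)\,D(\hat p_{wu}\|\hat p_w)$$
is below a cut-off common to all nodes.

**Theorem 4.2** *There are $c_0>0$ and, for each odd $d\ge5$, a model in $\mathcal P(d,d-1,1/(2d^2),c_0,11)$ with the following property. Let $d\to\infty$ with $n/(d^2\log d)\to\infty$ and $n\le c_0d^3$. Then the probability that some cut-off makes the original algorithm return the correct set of internal nodes tends to zero.*

This includes cut-offs chosen from the data. By Theorem 3.2 with $\alpha=1/d$, our algorithm recovers the same trees from $Cd^2\log d$ observations.

## 5 Proofs

We use two standard facts besides the usual concentration inequalities.

First, multinomial counts $(A_u)$ are negatively associated (Joag-Dev and Proschan, 1983). Hence $\mathbb E\prod_uf_u(A_u)\le\prod_u\mathbb Ef_u(A_u)$ for nonnegative functions that are all nondecreasing or all nonincreasing.

Second, the two error probabilities of any test between $Q_0$ and $Q_1$ sum to at least $\frac12\exp\{-D(Q_1\|Q_0)\}$. This is the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6).

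### Proof of Proposition 3.1

Given all the $Y_i$, the labels are independent, and those with $Y_i=x$ have law $q_x=\mathrm{Law}(U_1\mid Y_1=x)$. If $\varepsilon=0$, each $q_x$ is uniform. Conditioning also on the first halves of the blocks gives $\mathbb Ee^W=1$, and (i) follows from Markov's inequality.

For (ii) we bound $\mathbb Ee^{-W}$, beginning with a single block.

**Lemma 5.1** *Let a block consist of $2j\le2k$ independent labels with law $q$, and put $\eta=\sum_u|q(u)-1/s|$. Its contribution $W_0$ to (3.1) satisfies*

$$\log\mathbb Ee^{-W_0}\le-\frac\theta{20}\,\frac{(j\eta)^2}{j\eta+s\sigma}+136\,\theta^2j\gamma .$$

*Proof:* Put $\mu=j/s$ and $z_u=jq(u)-\mu$, so that $\sum z_u=0$ and $\sum|z_u|=j\eta$. Then

$$j\sum_uq(u)(g_u-\bar g)=\sum_uz_ug_u,\qquad j\sum_uq(u)(g_u-\bar g)^2\le2\sum_uz_ug_u^2+4\mu\sum_ug_u^2 .$$

We have $\sum g_u^2\le s$ and $\sum g_u^2\le\sum|A_u-\mu|/4\le k$, so $\mu\sum g_u^2\le j\gamma$. Since $(1+y)^{-1}\le1-y+2y^2$ for $y\ge-1/2$,

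$$\mathbb E[e^{-W_0}\mid\text{first half}]\le\exp\Big\{-\theta\sum_uz_uf(A_u)+8\theta^2j\gamma\Big\}. \tag{5.1}$$

Here $f=g-4\theta g^2$, where $g(a)$ is $(a-\mu)/(4\sigma)$ truncated to $[-1,1]$. On $[\mu-4\sigma,\mu+4\sigma]$ the slope of $f$ lies between $1/(8\sigma)$ and $3/(8\sigma)$. On either side of this interval $f$ is constant, and its total increase is $2$.

Fix a label and omit its index. Put $\nu=\mu+z=\mathbb EA$ and $\varphi(z)=z^2/\max(|z|,\sigma)$.

*The mean.* Let $F(\nu)=\mathbb Ef(A)$ for $A\sim\mathrm{Bin}(j,\nu/j)$. Then $F'(\nu)=\mathbb E[f(A'+1)-f(A')]\ge0$, where $A'$ counts the first $j-1$ trials.

If $|\nu-\mu|\le\sigma$, then $\mathbb E(A-\mu)^2\le\mu+\sigma+\sigma^2\le3\sigma^2$. So with probability at least $2/3$ we have $|A-\mu|\le3\sigma$, in which case $A'$ and $A'+1$ are within $4\sigma$ of $\mu$. Hence $F'(\nu)\ge1/(12\sigma)$ in this range. It follows that, for every $z$,

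$$z\{F(\mu+z)-F(\mu)\}\ge\varphi(z)/12. \tag{5.2}$$

*The fluctuation.* Let $\xi=z\{f(A)-f(\nu)\}$ and $\rho=4\min(1,|z|/\sigma)$. We claim that $|\xi|\le\rho|A-\nu|$. For $|z|\le8\sigma$ this follows from the slope bound. For $|z|>8\sigma$, we have $\xi=0$ unless $|A-\nu|>|z|/2$, and then $|\xi|\le2|z|\le4|A-\nu|$.

Let $\xi'$ be an independent copy of $\xi$. By Jensen's inequality, symmetry and convexity,

$$\mathbb Ee^{-2\theta(\xi-\mathbb E\xi)}\le\mathbb E\cosh\{2\theta(\xi-\xi')\}\le\mathbb E\cosh\{4\theta\rho(A-\nu)\}\le e^{16\theta^2\rho^2\nu}.$$

The last step uses $\mathbb Ee^{y(A-\nu)}\le e^{\nu y^2}$ for $|y|\le1$.

Both $\min(1,z^2/\sigma^2)|z|$ and $\min(1,z^2/\sigma^2)\sigma$ are at most $\varphi(z)$. Also, either $\gamma=1$ or $\mu<1\le\sigma$. Therefore $\rho^2\nu\le16\{2\varphi(z)+\mu\gamma\}$. With (5.2) and $\theta\le2^{-13}$, this yields

$$\log\mathbb E\exp[-2\theta z\{f(A)-F(\mu)\}]\le-\theta\varphi(z)/10+256\,\theta^2\mu\gamma. \tag{5.3}$$

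*Summation over labels.* Since $\sum z_u=0$, we may subtract $F(\mu)$ from each $f(A_u)$ in (5.1). Separate the labels with $z_u\ge0$ from the others by the Cauchy–Schwarz inequality, and apply negative association within each group. By (5.3),

$$\log\mathbb Ee^{-W_0}\le-\frac\theta{20}\sum_u\varphi(z_u)+136\,\theta^2j\gamma.$$

Finally, $\sum\varphi(z_u)\ge\sum z_u^2/(|z_u|+\sigma)\ge(j\eta)^2/(j\eta+s\sigma)$. $\square$

Let $N_x$ count the $Y_i$ equal to $x$, and put $J_x=\lfloor N_x/2\rfloor$, $\nu_x=\mathbb EN_x$ and $\eta_x=\sum_u|q_x(u)-1/s|$. Then $\sum_x\nu_x\eta_x=N\varepsilon$. Define

$$\Gamma_x(J)=\frac{(J\eta_x)^2}{J\eta_x+s\sigma(1+J/k)} .$$

This function is nondecreasing and at most $2J$, and $\Gamma_x(J)/J^2$ is nonincreasing. The letter $x$ has at most $1+J_x/k$ blocks. With $a=\theta/20$, Lemma 5.1 and the Cauchy–Schwarz inequality give

$$\mathbb E[e^{-W}\mid Y_1,\dots,Y_N]\le\exp\Big\{68\,\theta^2N\gamma-a\sum_x\Gamma_x(J_x)\Big\}. \tag{5.4}$$

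We next show that

$$\mathbb Ee^{-a\Gamma_x(J_x)}\le e^{-ca\Gamma_x(\nu_x)}. \tag{5.5}$$

Omit the index $x$. The hypothesis of (ii) allows us to assume $N\ge16$.

If $\nu<8$, then $\mathbb P[J\ge1]\ge\mathbb P[N_x=2]\ge c\nu^2$. Moreover $a\Gamma(1)\le1$, and $\nu^2\Gamma(1)\ge\nu^2\eta^2/(3s\sigma)\ge\Gamma(\nu)/3$. The left side of (5.5) is at most $1-\mathbb P[J\ge1](1-e^{-a\Gamma(1)})$, which proves (5.5) in this case.

If $\nu\ge8$, put $t=\nu/8\ge1$. The event $B=\{N_x>\nu/2\}$ has probability at least $1-e^{-t}$ and implies $J\ge t$. With $y=a\Gamma(t)\le t$, Jensen's inequality gives

$$\mathbb Ee^{-y1_B}\le(\mathbb Ee^{-t1_B})^{y/t}\le(2e^{-t})^{y/t}\le e^{-(1-\log2)y}.$$

Since $\Gamma(t)\ge\Gamma(\nu)/64$, (5.5) follows again.

By the Cauchy–Schwarz inequality and $N/k\le d$,

$$\sum_x\Gamma_x(\nu_x)\ge G:=\frac{(N\varepsilon)^2}{N\varepsilon+2s\sigma d}.$$

Now use negative association of $(N_x)$ together with (5.4), (5.5) and $\theta^2N\gamma\le\lambda$. We obtain

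$$\mathbb P[W<\lambda]\le e^\lambda\,\mathbb Ee^{-W}\le\exp(69\lambda-c\theta G). \tag{5.6}$$

Suppose that $N\ge K\psi(s,\varepsilon,\lambda)$ with $K\ge1$, and put $H=\lambda+\sqrt{\lambda N\gamma}$. From $N\varepsilon^2\ge K\lambda$ and $\varepsilon\le2$ we get $N\varepsilon\ge c\sqrt K\,H$. From $\sigma^2\le2+N/(sd)$, $\sigma^2\gamma\le2k/s$ and $k\le1+N/d$ we get

$$(s\sigma dH)^2\le C\{(sd\lambda)^2+sd\lambda^2N+sd^2\lambda N+sd\lambda N^2\}\le CN^4\varepsilon^4/K^2 .$$

Thus $G\ge c\sqrt K\,H$. Since $\theta H\ge2^{-13}\lambda$, the bound (5.6) is at most $e^{-\lambda}$ for a large absolute $K$. $\square$

### Proof of Theorem 3.1

**Lemma 5.2** *Fix times $t_0<t_1$ and distinct sufficient words of equal length. For each such word $v$, list the letters following its occurrences at times $t_0,\dots,t_1-1$. Extend each list indefinitely by independent draws from $p_v$. Given $\mathcal F_{t_0}$, the extended lists are independent i.i.d. sequences with laws $p_v$.*

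*Proof:* Prescribe finitely many entries of the lists, with values $y$ such that $p_v(y)>0$. Whenever a prescribed entry is revealed, multiply a running product by $1\{\text{entry}=y\}/p_v(y)$. At most one of the words occurs at any time, and its successor has conditional law $p_v$. The product is therefore a martingale, and it remains one as the added draws are revealed. Its final conditional mean is $1$, which is the required product formula. $\square$

Each ordered pair of times in $\{h,\dots,2h-1\}$ is counted at most once in $\sum_w\sum_{u\ne v}N'(wu)N'(wv)$. This sum is therefore at most $h^2$. Applying this to the full designs and to the pair designs gives

$$\sum_{\text{all designs}}e^{-\lambda(m)}\le\alpha/4. \tag{5.7}$$

Condition on $\mathcal F_{2h}$, which fixes all designs. For a design at a word with sufficient children, call the test run on the extended lists the *ideal test*. It agrees with the actual test unless a list runs out. By Lemma 5.2, its pairs $(U_i,Y_i)$ are i.i.d.

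If $w\notin I$, all children of $w$ are sufficient and have the same law. Proposition 3.1(i) shows that a design at $w$ causes a mark with conditional probability at most $e^{-\lambda(m)}$. The theorem follows from (5.7), because $I$ is closed under taking ancestors. $\square$

### Proof of Theorem 3.2

**Lemma 5.3** *Let $v$ have recurrence constant $R$ and probability $p$. Its number $Z$ of occurrences in $h$ consecutive times satisfies*
$$\mathbb P\big[Z\notin[hp/8,\,4hp]\big]\le2\exp\{-hp/(500R)\}.$$

*Proof:* Put $\ell=\lceil3R/p\rceil$ and $a=\ell p\in[3R,4R]$. The bound is trivial for $h<\ell$, so let $h\ge\ell$.

Let $K$ count the occurrences in a block of $\ell$ times, and let $\mathbb E'$ denote expectation given the past of that block. By (2.2), $\mathbb E'K\ge2a/3$. Write $\binom Ki$ as a sum over increasing tuples of times and condition successively. This gives $\mathbb E'\binom Ki\le(a+R)^i\le(4a/3)^i$. Hence

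$$\mathbb E'\Big(1-\frac1{8a}\Big)^K\le1-\frac1{12}+\frac1{36}=\frac{17}{18},\qquad\mathbb E'\Big(1+\frac1{4a}\Big)^K\le\sum_{i\ge0}3^{-i}=\frac32 .$$

The $h$ times contain at least $hp/(2a)$ disjoint blocks and are covered by at most $2hp/a$ blocks. By Markov's inequality,

$$\mathbb P[Z\le hp/8]\le\exp\Big\{\frac{hp}a\Big(\frac1{56}-\frac1{36}\Big)\Big\},\qquad\mathbb P[Z\ge4hp]\le\exp\Big\{\frac{hp}a\Big(2\log\frac32-\frac{12}{13}\Big)\Big\}.$$

Both bounds are at most $\exp\{-hp/(500R)\}$. $\square$

**Lemma 5.4** *If all contexts of a context model have probability at least $b$, they all have length at most $3/b$.*

*Proof:* Suppose that $P(v)\ge b$ and $|v|>1/b$. The events that $v$ occurs at $0,\dots,\lfloor1/b\rfloor$ cannot be disjoint, so $v$ has a period of at most $1/b$.

Suppose now that a fork $w$ has length $\ell\ge2/b$. Two distinct children $wu,wu'$ have periods $i,i'\le1/b$, and both are periods of $w$. Then
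$$u=w_{\ell+1-i}=w_{\ell+1-i-i'}=w_{\ell+1-i'}=u',$$
a contradiction. So every internal word has length less than $2/b$. $\square$

By (C2) and Lemma 5.4, all contexts have length at most $h$. Let $\mathcal G'$ be the event that $hP(v)/8\le N'(v)\le4hP(v)$ for all $v\in\tau$. Define $\mathcal G''$ in the same way with $N''$. Since $|\tau|\le1/b$, Lemma 5.3 and (C2) give $\mathbb P[\mathcal G'\cap\mathcal G'']\ge1-\alpha/8$.

Condition on $\mathcal F_{2h}$ and suppose that $\mathcal G'$ holds. At each fork choose one design: the full design if (C3)(a) holds, and otherwise the pair design given by (C3)(b).

*The ideal tests reject.* Put $\bar p=\sum_u\pi_up_{wu}$. In Step 3, $V_i$ has law $\pi$, so $Y_i$ has law $\bar p$. Given a label belonging to $u$, its law is $\bar p+(r\pi_u/\ell_u)(p_{wu}-\bar p)$. The separation in Proposition 3.1 is therefore

$$\frac rs\sum_u\pi_u\|p_{wu}-\bar p\|_1. \tag{5.8}$$

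For the full design, $r=r_w$ and $\pi_u\ge P(wu)/\{32P(w)\}$. By (2.1), the quantity (5.8) is at least $\varepsilon_w/128$. Also $N\ge cnP(w)$.

For a pair design, (5.8) equals $\|p_{wu}-p_{wv}\|_1/2$, and $N\ge cn\min\{P(wu),P(wv)\}$.

In both cases every nonzero $m_u$ is at least $hb/8$, so
$$1\le\lambda(m)\le\log\frac{1024}{\alpha r^2b^2}\le12L_r .$$
As $s\le2r$, (C3) implies the hypothesis of Proposition 3.1(ii). By (5.7), all chosen ideal tests reject, except with conditional probability at most $\alpha/4$.

*The lists do not run out.* The number of requests to the list of $wu$ is binomial with mean at most $m_u/64$. It exceeds $m_u/32$ with probability at most $e^{-m_u/192}\le e^{-hb/1536}$. By (C2), these probabilities sum to at most $\alpha/8$ over the chosen designs. On $\mathcal G'\cap\mathcal G''$, the list has length $N''(wu)\ge N'(wu)/32\ge m_u/32$.

Together with Theorem 3.1, this shows that with probability at least $1-3\alpha/4$, the event $\mathcal G'$ holds and $\hat I=I$. On $\mathcal G'$ every context has $N'(v)>0$, so $\hat\tau=\tau$.

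*Transition probabilities.* Fix $v\in\tau$ and apply Lemma 5.2 to all its occurrences in the sample. Let $D_k$ be the Euclidean distance between $p_v$ and the empirical law of the first $k$ entries of the extended list. Then $\mathbb ED_k\le k^{-1/2}$, and the bounded differences inequality gives $\mathbb Ee^{y(D_k-\mathbb ED_k)}\le e^{y^2/(4k)}$.

Empirical laws form a reverse martingale, so $(e^{yD_k})_k$ is a reverse submartingale for $y>0$. Doob's inequality yields

$$\mathbb P\Big[\sup_{k\ge k_0}D_k>k_0^{-1/2}+x\Big]\le e^{-k_0x^2}.$$

Take $k_0=\lceil hb/8\rceil$ and $x^2=\log\{4/(\alpha b)\}/k_0$. On $\mathcal G'$, each $\hat p_v$ uses at least $k_0$ entries. A union bound over $\tau$ proves (ii) at an additional cost of $\alpha/4$. $\square$

### Proof of Corollary 3.1

Eventually $b_n\ge1/n$, so $L_r\le\Lambda\le2\log n$. Thus (C2) holds for large $n$, and the bound in Theorem 3.2(ii) tends to zero. Moreover,
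$$\Psi(d,\varepsilon)/d\le C\big(\sqrt{\log n}+d^{-1}\log n\big)/\varepsilon^2,\qquad\Psi(2,\varepsilon)\le2\psi(2,\varepsilon,\log n).$$
Either hypothesis therefore gives (C3)(a). $\square$

### Proof of Theorem 4.1

We place many independent testing problems inside one stationary chain. The priors for the individual problems adapt those of Paninski (2008) and Diakonikolas and Kane (2016); see also Diakonikolas et al. (2021).

*The chains.* Put $s=\min(r,\lfloor d/4\rfloor)$ and $J=\lfloor d/(2s)\rfloor$. Then
$$r/8\le s\le r,\qquad2\le J\le d/4,\qquad d/4\le sJ\le d/2.$$
Call the case $r\le d/4$ *sparse* and the other case *complete*. In the complete case $J=2$.

Split the alphabet into five classes $\{0\},\{1\},\mathcal S,\mathcal E,\mathcal Y$, with $|\mathcal S|=s$ and $|\mathcal E|=J$. Then $|\mathcal Y|\ge3d/8\ge6$. Let $\ell\ge0$ be the integer with

$$250\,db\le5^{-\ell}<1250\,db .$$

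A *site* is a word $w=ae$ with $a\in\{0,1\}^\ell$ and $e\in\mathcal E$. The parameters of the chain are laws $\rho_{wu}$ on $\mathcal Y$, called *rows*, one for each site $w$ and each $u\in\mathcal S$. The next letter is generated as follows.

1. Choose one of the five classes uniformly.
2. In the sparse case, replace a choice of $\mathcal E$ by $\mathcal S$ unless the current letter lies in $\mathcal S$.
3. If the class is $\mathcal Y$ and a word $wu$ as above occurs at the current time, draw the letter from $\rho_{wu}$. Otherwise draw it uniformly from its class.

After a letter in $\mathcal S$, the earlier past is irrelevant. Two copies driven by the same randomness thus coalesce by the first time $T\ge1$ at which step 1 chooses $\mathcal S$. In particular, the stationary law is unique. From time $T$ on, the copies also agree on the occurrences of any word in which at most the oldest letter lies in $\mathcal S$. All such words have recurrence constant $\mathbb E(T-1)=4$.

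The *skeleton* is the process obtained by merging the letters of $\mathcal Y$ into one symbol. Its law does not depend on the rows. Given the skeleton, the letters in $\mathcal Y$ are independent, with law $\rho_{wu}$ after $wu$ and the uniform law elsewhere.

*Membership in $\mathcal P$.* Letters in $\mathcal S$ have a common probability in $[1/(5s),2/(5s)]$. Considering transitions out of $\mathcal S$ shows that every letter has probability at least $1/(25d)$. Consequently:

- a word $ax$, with $a$ binary of length at most $\ell$, has probability at least $5^{-\ell}/(25d)\ge b$;
- a child $wu$ of a site, with $u\in\mathcal S$, has probability $5^{-\ell}P(u)/(5J)\in[20b,400b]$;
- other children of sites exist only in the complete case, where they have probability at least $5^{-\ell}/(250d)\ge b$.

Group $\mathcal S$ into $\lfloor s/2\rfloor$ pairs of *twins*. In our priors, each site is either sufficient or *active*. Active means that the rows of any two twins are at $L_1$ distance at least $\eta/4$, where $\eta=300\varepsilon\le1/2$.

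An active site is a fork with at least $r$ children. The twins carry at least $2/15$ of its probability, and the transition laws of two twins differ by at least $\eta/20$. Hence $\varepsilon_w\ge\frac2{15}\cdot\frac12\cdot\frac\eta{20}=\varepsilon$.

Fix $e_0\in\mathcal E$ and keep all sites $ae_0$ active. The internal words are then the binary words of length at most $\ell$ and the active sites. The forks are exactly the active sites, and the chain belongs to $\mathcal P$.

The remaining $M=(J-1)2^\ell$ sites are called *free*. We have $M\ge1$ and $M^3\ge(J-1)5^\ell\ge1/(10^4rb)$. Since $\alpha\le1/100$,

$$\log\{M/(16\alpha)\}\ge cL_r. \tag{5.9}$$

*Reduction of (i) to one site.* An estimator may ignore data, so we can increase the sample size to $n'=n+\lceil C_0\Lambda/b\rceil$, with $C_0$ a large absolute constant. Put $m=\lceil1600\,n'b\rceil$ and $N=sm$. By Lemma 5.3, with probability at least $1/2$ the skeleton is such that each word $wu$, $u\in\mathcal S$, occurs at most $m$ times at times $0,\dots,n'-1$.

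Let $\Pi_0$ and $\Pi_1$ be priors on the rows of one site which make it sufficient and active, respectively. Choose between them by independent fair coins at the free sites, and draw the rows independently across sites. The tree determines all $M$ coins.

Let $\beta$ be the smallest sum of error probabilities for testing $\Pi_0$ against $\Pi_1$ from $m$ draws per row. Given a skeleton as above, the sites provide independent experiments with at most $m$ draws per row. So all coins are identified with probability at most $(1-\beta/2)^M$. It follows that $\alpha\ge\frac12\{1-(1-\beta/2)^M\}$, and hence

$$\beta\le6\alpha/M. \tag{5.10}$$

By (5.9) and the Bretagnolle–Huber inequality, the divergence between the two mixture laws of the draws is at least $cL_r$. We apply this to three pairs of priors.

Choose $d'=\lfloor(|\mathcal Y|-1)/2\rfloor\ge|\mathcal Y|/3$ disjoint pairs of letters in $\mathcal Y$. A *sign array* $\zeta=(\zeta_{uy})$ equals $\pm\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ on each product of a twin pair and a letter pair, and is zero elsewhere. In a *random* sign array, these signs are independent and fair.

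*First pair of priors.* Under $\Pi_0$ all rows are uniform. Under $\Pi_1$, for a fixed sign array, let

$$\rho_u(y)=(1+\eta\zeta_{uy})/|\mathcal Y|. \tag{5.11}$$

Twins are at distance $4\eta d'/|\mathcal Y|\ge\eta$, so the site is active. The divergence is at most $N\eta^2$. Therefore

$$N\ge cL_r/\varepsilon^2. \tag{5.12}$$

*Second pair.* Use (5.11) with a random sign array. With independent fair signs $\xi_i$, the $\chi^2$ divergence satisfies

$$1+\chi^2=\Big\{\mathbb E\Big(1+\frac{2\eta^2}{|\mathcal Y|}\sum_{i\le d'}\xi_i\Big)^{2m}\Big\}^{\lfloor s/2\rfloor}\le\exp\Big(\frac{2sm^2\eta^4}{|\mathcal Y|}\Big).$$

Since $D\le\log(1+\chi^2)$,

$$N\ge c(dsL_r)^{1/2}/\varepsilon^2. \tag{5.13}$$

*Third pair.* It remains to prove

$$N^3\ge c\,d^2sL_r/\varepsilon^4. \tag{5.14}$$

If $N>d'/4$, this follows from (5.13). That covers the complete case, so we may assume the sparse case and $N\le d'/4$.

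Declare each letter pair *heavy*, independently, with probability $N/d'$. In row $u$, assign weights as follows:

- each letter of a heavy pair has weight $1/(2N)$;
- any other paired letter $y$ has weight $\eta(1+\zeta_{uy})/(2d')$, where $\zeta=0$ under $\Pi_0$ and $\zeta$ is a random sign array under $\Pi_1$;
- one fixed unpaired letter has weight $1$, and any other unpaired letter has weight $0$.

All rows have the same total weight $Z\ge1$, and we divide by it. To define the priors, condition on there being at most $2N$ heavy pairs. This event fails with probability at most $e^{-N/3}$. On it, $Z\le4$ and at least half of the pairs are not heavy. So the site is active under $\Pi_1$ and sufficient under $\Pi_0$.

Consider the auxiliary experiment with the unconditioned priors and a Poisson$(2mZ)$ number of draws in each row. Apply the test from (5.10) to the first $m$ draws of each row. Its error probabilities sum to at most

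$$\beta+2(se^{-m/4}+e^{-N/3})\le8\alpha/M,$$

because $sM\le1/b$ and $m\ge C_0\Lambda$. By (5.9), the divergence in the auxiliary experiment is also at least $cL_r$.

In that experiment the cell counts are sufficient statistics, and they are independent across letter pairs. For one pair, the $2s$ counts have law

$$(N/d')H+(1-N/d')Q_i,\qquad i=0,1.$$

Here $H$ is the product Poisson law with means $1/s$, and $Q_0$ is the one with means $a=m\eta/d'\le1/(4s)$. The law $Q_1$ is the mixture of product Poisson laws with means $a(1+\zeta_{uy})$.

For product Poisson laws with mean vectors $\mu,\mu'$, direct summation gives
$$\sum\frac{Q_\mu Q_{\mu'}}H=\exp\Big\{s\sum_i(\mu_i-1/s)(\mu_i'-1/s)\Big\}.$$
The entries of $\zeta$ sum to zero on each letter pair, so

$$\sum\frac{(Q_1-Q_0)^2}H=e^{2(1-as)^2}\big\{\cosh(4sa^2)^{\lfloor s/2\rfloor}-1\big\}\le e^2\big(e^{4s^3a^4}-1\big)\le8e^2s^3a^4 .$$

The $\chi^2$ divergence for one pair is at most $d'/N$ times this quantity. Summing over the $d'$ pairs, the total Kullback–Leibler divergence is at most $8e^2N^3\eta^4/(sd'^2)$. This proves (5.14).

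Since $r/8\le s\le r$, the bounds (5.12)–(5.14) give $m\ge c\Psi(r,\varepsilon)/r$. As $m\le C(nb+\Lambda)$, assertion (i) follows.

*Proof of (ii).* Take $\rho_u$ from (5.11) with a fixed sign array. At every site put $\rho_{wu}=(\rho_u+\nu_{wu})/2$. Here $\nu_{wu}$ gives masses $1/2\pm15\delta\xi_{wu}$ to the two letters of the first pair, and the $\xi_{wu}$ are independent fair signs. The other letter pairs keep twins at distance at least $2\eta(d'-1)/|\mathcal Y|\ge\eta/3$, so all sites are active.

Changing one sign changes a transition probability by $3\delta$. Hence the estimator identifies all $K=sJ2^\ell$ signs with probability at least $1-\alpha$. Note that $K^3\ge(d/4)5^\ell\ge1/(5000b)$.

Given the skeleton, the signs are observed through independent experiments. If row $i$ is sampled $n_i$ times, the Bayes error for its sign is at least $\frac14e^{-C\delta^2n_i}$. With probability at least $1/2$, the average of the $n_i$ is at most $800nb$. By Jensen's inequality,

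$$\alpha\ge\tfrac12\Big[1-\exp\big\{-\tfrac K4e^{-C\delta^2nb}\big\}\Big].$$

Thus $C\delta^2nb\ge\log\{K/(12\alpha)\}\ge c\Lambda$. $\square$

### Proof of Theorem 4.2

Let $\mathcal X=\{0,\dots,d-1\}$ and $c_0\le1/8$. After a nonzero letter, the next letter is uniform. After the word $0u$, it equals $1$ with probability $1/2+(-1)^uc_0$, and $2$ otherwise.

We have $P(0)=1/(d+1)$, and every letter has probability in $[1/(d+1),2/(d+1)]$. Each word $xu$ with $u\ne0$ has probability in $[1/(2d^2),2/d^2]$. The internal words are the empty word and $0$. The only fork is $0$, which has $d-1$ children. Pairing odd with even children gives $\varepsilon_0\ge\frac{d-1}2\cdot\frac{4c_0}d\ge c_0$.

Drive two copies by the same uniform letters and the same auxiliary randomness. Once three consecutive driving letters are nonzero, the copies agree in their last two letters and remain equal. So all words of length at most $2$ have recurrence constant $11$, and the model lies in the stated class.

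Put $t=n/d^2$. By Lemma 5.3, with probability tending to one, every word $xu$ with $u\ne0$ occurs between $ct$ and $Ct$ times. These constants do not depend on $c_0$. On this event, $\hat p_3(x)\le C/d$ for all $x$, while $\hat p_{33}$ is supported on at most $Ct$ letters. Since $D(p\|q)\ge-\log q(\operatorname{supp}p)$ and $t\le c_0d$,

$$\Delta_{33}\ge ct\log\{d/(Ct)\}\ge ct$$

when $c_0$ is small.

Now let $v$ be $0$ or one of its children. At each occurrence of $v$, the conditional probability that $1$ follows is within $c_0$ of $1/2$. Apply the Azuma–Hoeffding inequality along the occurrence times, with a union bound over these $d$ words and all counts of at least $ct$. Since $t/\log d\to\infty$, with probability tending to one we have $|\hat p_v(1)-1/2|\le2c_0$ for all of them. Bounding $D$ by the $\chi^2$ divergence then gives $\max_u\Delta_{0u}\le Cc_0^2t$.

For $c_0$ small enough, it follows that $\max_u\Delta_{0u}<\Delta_{33}$ with probability tending to one. A tree with the correct internal nodes has some $0u$ as a terminal node, so its cut-off is at most $\max_u\Delta_{0u}$. With such a cut-off, the node $33$ is never removed. Then $3$ is an internal node of the fitted tree, a contradiction. $\square$
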